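# Count the Words, Factor the Squares: Elementary Proofs of the TwinMark Theorems on Second Moments and Class Multiplexing

Claude

*Autonomous unpublished manuscript*

## Abstract

The TwinMark watermark of Karim et al. (2026) rests on two main theorems. One certifies bits stored in a feature second moment, and the other shows that random class signs condition the logit decoder. The original proofs use nuclear-norm inequalities and matrix Bernstein, which in turn rests on Lieb's concavity theorem. We prove both theorems at full strength from first principles. For the decoder, we bound each word in the exponential series by moving conditional expectations through it. What remains is the scalar Bernstein calculation, so neither Lieb's theorem nor the Golden–Thompson inequality is needed. For the features, every eigenvalue is an averaged difference of two squares, and one application of Cauchy–Schwarz gives the whole certificate. The argument covers these theorems, not the matrix Bernstein inequality in its most general form.

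## 1 Introduction

A watermark survives distillation when the student reproduces the statistic that carries it. TwinMark (Karim et al., 2026) uses two such statistics, and each mechanism in that paper's title has its own theorem. Its Theorem 2 bounds how far a second-moment score moves between teacher and student. Its Theorem 4 bounds the singular values of a codebook that is repeated across classes with random signs. We take these two as the main result. The second is the only theorem there that depends on a deep tool.

That tool is matrix Bernstein (Tropp, 2012). The scalar inequality is easy because the expected exponential of an independent sum factors. For matrices it does not, and the standard proofs repair this step with Lieb's theorem (Tropp, 2012; 2026) or with Golden–Thompson (Ahlswede & Winter, 2002; Recht, 2011). The more elementary routes that we know lose the constants (Mackey et al., 2014; Tropp, 2015). We therefore ask whether the scalar proof can be kept as it stands.

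It can. We call a product of summands a *word*, and show that the expectation of each word obeys the bound it would obey if the summands were scalars. The proof lets the matrices act on random vectors, a viewpoint that Bandeira et al. (2026) develop for Gaussian series (Appendix A).

Our contributions, stated in Section 3 and proved in Appendix B, are:

1. *Concentration by counting words.* One short lemma replaces the matrix analysis behind the class-multiplexing theorem, with no loss in the constants.
2. *One chain for the feature certificate.* A single display gives the second-moment bound and its comparison with the directional and pointwise bounds, which originally take three arguments.
3. *A shorter divergence bound.* As a complement, we obtain the Kullback–Leibler (KL) bound that supports the logit channel without Fisher matrices, in a slightly stronger form.

## 2 Problem Setting

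We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The nuclear norm $\|M\|_*$ of a symmetric matrix is the sum of the absolute values of its eigenvalues. The payload is $b\in\{\pm1\}^K$.

**Feature readouts.** A teacher $T$ and a student $S$ assign unit vectors $u_T(x),u_S(x)\in\mathbb R^d$ to each input $x$ of a finite carrier set $\mathcal C$. Let $\mathbb E_{\mathcal C}$ be the average over this set. For $F\in\{T,S\}$, put

$$
\Sigma^F=\mathbb E_{\mathcal C}\,u_Fu_F^\top,\qquad s_k(F)=\operatorname{tr}(W_k\Sigma^F),\qquad W_k=V_kD_kV_k^\top .
$$

Here $V_k\in\mathbb R^{d\times r}$ has orthonormal columns and $D_k$ is a diagonal sign matrix. Bit $k$ is decoded as the sign of $s_k(S)$.

**Class multiplexing.** The codebook $C\in\mathbb R^{P\times K}$ has unit columns. Each class $c\in\{1,\dots,m\}$ has a signature $\psi_c\in\{\pm1\}^K$, and $\Lambda_c=\operatorname{diag}(\psi_c)$. The design $A\in\mathbb R^{mP\times K}$ stacks the blocks $C\Lambda_1,\dots,C\Lambda_m$. Put

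$$
H=C^\top C-I_K,\qquad \rho=\|H\|,\qquad v=\max_k\,(H^2)_{kk},\qquad X_c=\Lambda_cH\Lambda_c ,
$$

so that $A^\top A-mI_K=\sum_cX_c$.

Suppose that all signs are independent and uniform. Then $\mathbb E\,\Lambda_cM\Lambda_c$ is the diagonal part of $M$, for any fixed $M$. Since $H$ has zero diagonal and $X_c^2=\Lambda_cH^2\Lambda_c$,

$$
\mathbb EX_c=0,\qquad \|\mathbb EX_c^2\|=v,\qquad \|X_c\|=\rho. \tag{1}
$$

## 3 From Scalar Inequalities to Matrix Bounds

**Second moments: *diagonalizing before bounding*.** Write $u_\pm=u_S\pm u_T$, $d_x=\|u_-(x)\|$ and $\bar\varepsilon_h=\mathbb E_{\mathcal C}d_x$. The second-moment and directional budgets are

$$
e_k^\Sigma=\|V_k^\top(\Sigma^S-\Sigma^T)V_k\|_*,\qquad
e_k^F=\mathbb E_{\mathcal C}\min\{\|u_-\|\,\|W_ku_+\|,\ \|W_ku_-\|\,\|u_+\|\}.
$$

**Theorem 1** (Feature certificate; Karim et al., 2026, Theorem 2). *For every $k$,*

$$
|s_k(S)-s_k(T)|\le e_k^\Sigma\le e_k^F\le\mathbb E_{\mathcal C}\Big[d_x\sqrt{4-d_x^2}\Big]\le2\bar\varepsilon_h. \tag{2}
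$$

*Bit $k$ is decoded correctly whenever its margin $b_ks_k(T)$ exceeds one of these four budgets, so the bit error rate is at most the fraction of bits for which this fails. In particular, recovery is exact if all margins are at least $m_{\rm sm}$ and either $m_{\rm sm}>\max_ke_k^\Sigma$ or $m_{\rm sm}>2\bar\varepsilon_h$.*

The proof diagonalizes the averaged matrix once and then handles only scalars (Appendix B.1).

**Class multiplexing: *bounding one word at a time*.**

**Theorem 2** (Rank and concentration; Karim et al., 2026, Theorem 4). *For all signatures, $\operatorname{rank}A\le\min(m\operatorname{rank}C,K)\le\min(mP,K)$. Let the signs be independent, uniform and independent of $C$. Fix $0<\beta<1$ and put $\ell=\log(2K/\beta)$. With probability at least $1-\beta$,*

$$
\|A^\top A-mI_K\|\le t:=\sqrt{2mv\ell}+\tfrac13\rho\ell. \tag{3}
$$

*On this event, if $t<m$, then $A$ has full column rank and $\sigma_{\min}(A)\ge\sqrt{m-t}$.*

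The original statement has $\tfrac23$ in place of $\tfrac13$ and follows at once. The smaller constant comes from the usual optimal Chernoff parameter (Boucheron et al., 2013, Section 2.4), and we claim no novelty for it. The step that simplifies the proof is the following lemma. Set

$$
a_0=1,\qquad a_1=0,\qquad a_n=v\rho^{\,n-2}\quad(n\ge2).
$$

**Lemma 1** (Word bound). *Fix $C$ and let the signs be independent and uniform. If each class $c$ occurs $n_c$ times in the list $c_1,\dots,c_p$, then*

$$
\|\mathbb E[X_{c_1}\cdots X_{c_p}]\|\le a_{n_1}\cdots a_{n_m}.
$$

The first and last occurrences of a class each cost $\sqrt v$, and each occurrence between them costs $\rho$. The bound ignores the order of the letters, so the multinomial theorem sums it over all words (Appendix B.2).

## 4 Comparison with Existing Proofs

**The word bound keeps the constants and drops the machinery.** Table 1 lists what each route to Theorem 2 needs to handle noncommuting summands. Golden–Thompson is the lightest earlier route we know that reaches the original constants. Its usual proof needs the Lie product formula and a trace inequality for powers of a product. Lemma 1 needs only that averaging over one signature is an orthogonal projection, which commutes with the other summands.

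| Route | Input for noncommuting summands | Reaches the original bound |
|---|---|---|
| Karim et al. (2026), via Tropp (2012) | Lieb's theorem, operator monotonicity of the logarithm | Yes |
| Ahlswede & Winter (2002), Recht (2011) | Golden–Thompson inequality | Yes |
| Mackey et al. (2014) | Exchangeable pairs, mean value trace inequality | No, leading term $\sqrt{3mv\ell}$ |
| Tropp (2015) | Symmetrization, matrix Khintchine inequality | No, expected norm with larger constants |
| Appendix B.2 | Commuting orthogonal projections | Yes |

*Table 1: Routes to the class-multiplexing theorem.*

**The feature certificate needs only the definition of the nuclear norm.** The original proof uses trace duality, contraction under compression, convexity of the nuclear norm and the spectrum of a rank-two matrix. It proves the directional bound separately, and obtains $e_k^\Sigma\le e_k^F$ from a second rank-two computation. Appendix B.1 replaces all of this by one eigenbasis and one use of Cauchy–Schwarz. The saving is smaller here, because the original is already elementary.

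## 5 Conclusion

Both TwinMark theorems reduce to scalar arguments. The feature certificate is a difference of squares read in an eigenbasis. The conditioning bound is Bernstein's calculation applied to words. The complete proofs in Appendix B use no lemma of the source paper and no matrix concentration theorem.

## References

- R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 48(3):569–579, 2002.
- A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
- M. T. Boedihardjo. Maximum moments of sum of independent random matrices. arXiv:1510.01623, 2015.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.*, 319:1–16, 2001.
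- R. Karim, T. Feigl, C. Mutschler and F. Ott. Steal the knowledge, inherit the mark: TwinMark for distillation watermarking via second moments and class multiplexing. arXiv:2609.19011, 2026.
- L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 42(3):906–945, 2014.
- B. M. G. Nielsen, E. Marconato, L. Gresele, A. Dittadi and S. Buchholz. Logit distance bounds representational similarity. arXiv:2602.15438, 2026.
- B. Recht. A simpler approach to matrix completion. *J. Mach. Learn. Res.*, 12:3413–3430, 2011.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.
- J. A. Tropp. The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711, 2015.
- J. A. Tropp. Applied random matrix theory. arXiv:2604.27119, 2026.
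- D. Voiculescu. A strengthened asymptotic freeness result for random matrices with applications to free entropy. *Int. Math. Res. Not.*, 1998(1):41–63, 1998.

## Appendix A: Related Work

### A.1 Comparing Matrix Moments with Scalar Moments

Bounding a noncommutative moment term by term is an established strategy. Buchholz (2001) bounds each pairing in a Khintchine moment by the matrix variance. Closest in form to Lemma 1, Boedihardjo (2015) compares traces of words in independent positive semidefinite matrices with scalar moments, using the Schatten–Hölder and Araki–Lieb–Thirring inequalities. Lemma 1 treats centered summands and bounds the operator norm of the expected word, without either inequality. The final passage from a trace exponential to a tail bound is due to Ahlswede & Winter (2002).

### A.2 Random Matrices as Operators

Closest in method, Bandeira et al. (2026) represent a Gaussian matrix series by its action on random vectors and split that action into creation and annihilation operators. They obtain refined Khintchine inequalities and announce Bernstein-type results as forthcoming work. Our factors $X_c\Pi_c$ and $\Pi_cX_c$ below play the roles of creation and annihilation. Charging such factors a standard deviation, and the remaining part a uniform bound, also underlies the norm inequality of Voiculescu (1998) for free sums. We add the observation that, for independent summands, the projections can be inserted directly into a word, and that doing so gives Bernstein's exact constants. We know no earlier proof along these lines.

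### A.3 Features and Divergences

Karim et al. (2026) already use the vectors $u_\pm$ for their directional bound and their rank-two spectra. We apply the same factorization to the eigenvalues of the averaged matrix. Nielsen et al. (2026) also bound logit distance by KL divergence under a probability floor. Appendix B.3 combines two classical facts: KL divergence is a sum of nonnegative terms, and $(e^{-t}-1+t)/t^2$ is monotone, as in the proof of Bennett's inequality.

## Appendix B: Proofs

### B.1 Feature Recovery from a Difference of Squares

*Proof of Theorem 1.* Fix $k$ and drop it from $V_k,D_k,W_k$. Let $f_1,\dots,f_r$ be an orthonormal eigenbasis of $M=V^\top(\Sigma^S-\Sigma^T)V$. Its eigenvalues are

$$
\lambda_i=f_i^\top Mf_i=\mathbb E_{\mathcal C}\big[(f_i^\top V^\top u_S)^2-(f_i^\top V^\top u_T)^2\big]
=\mathbb E_{\mathcal C}\big[(f_i^\top V^\top u_-)(f_i^\top V^\top u_+)\big].
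$$

The score changes by $\operatorname{tr}(DM)=\sum_i\lambda_i\,f_i^\top Df_i$, and $|f_i^\top Df_i|\le1$. Cauchy–Schwarz in the index $i$ therefore gives

$$
|s_k(S)-s_k(T)|\le\sum_i|\lambda_i|=e_k^\Sigma\le\mathbb E_{\mathcal C}\big[\|V^\top u_-\|\,\|V^\top u_+\|\big]\le e_k^F\le\mathbb E_{\mathcal C}\big[\|u_-\|\,\|u_+\|\big].
$$

The last two steps use $\|V^\top w\|=\|Ww\|\le\|w\|$. Since $u_S$ and $u_T$ are unit vectors, $\|u_+\|=\sqrt{4-d_x^2}\le2$, which proves (2). A margin larger than the score change leaves $b_ks_k(S)>0$, and the recovery claims follow. ∎

### B.2 Rank and Concentration from Words

*Proof of Lemma 1.* Consider the finite-dimensional space of $\mathbb R^K$-valued functions of the signs, with inner product $\langle f,g\rangle=\mathbb E f^\top g$. Multiplication by $X_c$ is a self-adjoint operator on this space, of norm $\rho$. Let $\Pi_c$ average a function over $\psi_c$. This is an orthogonal projection, and it commutes with $\Pi_j$ and $X_j$ for $j\ne c$.

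Because $\Pi_cf$ does not depend on $\psi_c$, we have $\Pi_cX_c^n\Pi_c=(\mathbb EX_c^n)\Pi_c$. Take $n=1,2$ and use (1), together with $\|B\|^2=\|B^*\|^2=\|B^*B\|$ for $B=X_c\Pi_c$. This gives

$$
\Pi_cX_c\Pi_c=0,\qquad \|X_c\Pi_c\|=\|\Pi_cX_c\|\le\sqrt v. \tag{4}
$$

View unit vectors $x,y\in\mathbb R^K$ as constant functions, so that

$$
y^\top\mathbb E[X_{c_1}\cdots X_{c_p}]\,x=\langle y,\,X_{c_1}\cdots X_{c_p}\,x\rangle .
$$

Every $\Pi_c$ fixes $x$ and $y$. For each class $c$ in the word, we may thus place $\Pi_c$ at both ends and slide the two copies inward until each meets an $X_c$. For example,

$$
\langle y,\,X_1X_2X_1X_1X_2\,x\rangle=\langle y,\,(\Pi_1X_1)(\Pi_2X_2)\,X_1\,(X_1\Pi_1)(X_2\Pi_2)\,x\rangle .
$$

A class with $n_c=1$ now contributes the factor $\Pi_cX_c\Pi_c=0$. A class with $n_c\ge2$ contributes one factor $\Pi_cX_c$, one factor $X_c\Pi_c$ and $n_c-2$ factors $X_c$. By (4), their norms multiply to at most $v\rho^{\,n_c-2}$. The inner product is therefore at most $\prod_ca_{n_c}$, for all unit $x$ and $y$. ∎

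*Proof of Theorem 2.* The matrix $A$ has $K$ columns and $m$ blocks of rank $\operatorname{rank}C\le P$, which gives the rank bound.

Condition on $C$ and put $Z=\sum_cX_c=A^\top A-mI_K$. If $H=0$, then $Z=0$ and (3) holds, so assume $v,\rho>0$. Let $0<\theta<3/\rho$ and expand $e^{\pm\theta Z}$ into words. Exactly $p!/(n_1!\cdots n_m!)$ words of length $p$ have letter counts $n_1,\dots,n_m$, so Lemma 1 yields

$$
\|\mathbb Ee^{\pm\theta Z}\|\le\sum_{n_1,\dots,n_m\ge0}\ \prod_{c=1}^m\frac{a_{n_c}\theta^{n_c}}{n_c!}
=\Big(1+\sum_{n\ge2}\frac{v\rho^{\,n-2}\theta^n}{n!}\Big)^m
\le\exp\Big(\frac{mv\theta^2}{2(1-\rho\theta/3)}\Big).
$$

The last step uses $n!\ge2\cdot3^{n-2}$ and $1+s\le e^s$.

One of $\pm\|Z\|$ is an eigenvalue of $Z$, so $e^{\theta\|Z\|}\le\operatorname{tr}e^{\theta Z}+\operatorname{tr}e^{-\theta Z}$. Also $\mathbb E\operatorname{tr}e^{\pm\theta Z}\le K\|\mathbb Ee^{\pm\theta Z}\|$. Markov's inequality gives

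$$
\Pr(\|Z\|\ge t)\le2K\exp\Big(-\theta t+\frac{mv\theta^2}{2(1-\rho\theta/3)}\Big).
$$

Choose $1/\theta=\rho/3+\sqrt{mv/(2\ell)}$. The second term in the exponent is then $\theta\sqrt{mv\ell/2}$, and $t-\sqrt{mv\ell/2}=\ell/\theta$. The right side thus equals $2Ke^{-\ell}=\beta$, which proves (3). On that event, $\|Ax\|^2=m+x^\top Zx\ge m-t$ for every unit vector $x$, which gives the remaining claims. ∎

### B.3 A KL Bound from Nonnegative Terms

This subsection is independent of the two theorems. Karim et al. (2026, Appendix D.4) convert a divergence into a logit error by integrating Fisher matrices along a softmax path. Their bound is the right end of (5). Let $h(t)=t-1+e^{-t}$, and let $h^{-1}$ be its inverse on $[0,\infty)$.

**Proposition 1** (Logit error under a teacher floor). *For logits $z_T,z_S\in\mathbb R^m$ and $\tau>0$, let $p=\operatorname{softmax}(z_T/\tau)$ and $q=\operatorname{softmax}(z_S/\tau)$. Let $\Delta\tilde z$ be $z_T-z_S$ with its coordinate mean removed. Write $\mathbb E_c$ for the average over the audit inputs of class $c$, and suppose that $\min_ip_i\ge\delta>0$ on each of them. With $\varepsilon=\mathbb E_c\mathrm{KL}(p\|q)$,*

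$$
\mathbb E_c\|\Delta\tilde z\|\le\tau\,h^{-1}(\varepsilon/\delta)\le\frac{\tau}{\sqrt2}\,h^{-1}(2\varepsilon/\delta). \tag{5}
$$

*Proof.* By Taylor's formula, $h(t)=t^2g(t)$, where $g(t)=\int_0^1(1-s)e^{-st}\,ds$ is positive and decreasing on $\mathbb R$. Put $w_i=\log(p_i/q_i)$. Since $\sum_ip_ie^{-w_i}=1$ and $w_i\le\|w\|$,

$$
\mathrm{KL}(p\|q)=\sum_ip_ih(w_i)\ge\delta\sum_iw_i^2\,g(\|w\|)=\delta\,h(\|w\|).
$$

Centering $w$ gives $\Delta\tilde z/\tau$, so $\|w\|\ge\|\Delta\tilde z\|/\tau$. As $h$ is increasing and convex on $[0,\infty)$, Jensen's inequality gives $\varepsilon\ge\delta\,h(\mathbb E_c\|\Delta\tilde z\|/\tau)$, which is the first bound. For the second, apply $h(\sqrt2\,t)=2t^2g(\sqrt2\,t)\le2h(t)$ at $t=h^{-1}(\varepsilon/\delta)$. ∎

## Appendix C: Limitations

**What the word bound covers.** For independent summands with different distributions, the argument gives the variance parameter $\sum_c\|\mathbb EX_c^2\|$. The theorem of Tropp (2012) has $\|\sum_c\mathbb EX_c^2\|$, which can be smaller. The two agree here because the summands are identically distributed.

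**What is left unchanged.** Theorems 1 and 3 of Karim et al. (2026), on payload tests and logit residuals, follow directly from scalar tail bounds and norm inequalities. We neither use them nor claim to shorten them. Like the original, our Theorem 2 assumes independent signs, which idealizes signs expanded from a finite key.
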